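# Audits and Pardons: Exact small-error thresholds for cooperation and honest communication under meta-signaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Indirect reciprocity runs on reports, and reporters may lie or keep quiet. Odouard and Price showed that cooperation and truthful reporting can stabilize each other in an infinite population when reporters are themselves sometimes observed. They analyzed one norm, with cost-free signals, and found how large the benefit of cooperation must be for that norm to be stable. This paper finds the threshold benefit over *all* norms in which everyone reports, in the limit of rare errors, for every cost of signaling.

With free signals, a new norm improves on their bound at every error rate. In the limit it needs no more benefit than an infallible record-keeper would. With costly signals, a second norm attains the threshold and resists any mixture of invaders up to a population share that does not shrink with the errors. The saving over the original norm can be an arbitrarily large factor. The matching lower bounds allow randomization and unlimited memory. As in the original model, observers are assumed to see accurately the events they judge.

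## Highlights

- Judging an agent on her report excuses her conduct, so frequent audits weaken the incentive to cooperate
- When signals are free, the few agents in bad standing can do all the auditing
- When signals are costly, rare audits can suffice among patient agents if passing one is the only way to regain good standing
- With rare errors and a coin for each observer, one bit of gossip matches any record system in which everyone reports and only observers detect silence

## 1 Introduction

Strangers can afford to help one another if a refusal to help becomes known. In a large group it becomes known through somebody's report, so an account of indirect reciprocity has to explain why reports are made and why they are true.

Odouard and Price (2022) gave such an explanation. In their Model 2, agents pay $\gamma$ to give a partner $\beta$, and then tag the partner with one bit. With probability $p$, an agent is watched by an observer who tags her in turn. Observers are watched in the same way. Their *stern discriminator* rewards prescribed actions and prescribed signals. Write $q=1-p$, let $k$ be the discount factor, and let $\epsilon'$ be the combined rate of errors in acting and signaling. Their main result is that this norm strictly outperforms any rare alternative when

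$$\frac{kq^2(1-2\epsilon')\beta}{1-kpq}>\gamma. \tag{1}$$

This leaves open whether other norms succeed where (1) fails, and what happens when reporting takes effort. We therefore ask:

> *What is the smallest benefit at which any norm can keep both cooperation and honest reporting stable, and how does it depend on the cost of a report?*

We determine this threshold exactly in the limit of rare errors, for populations in which everyone reports (Theorem 1). We also compare it with what arbitrary record-keeping could achieve (Theorem 2). Call it an *audit* when an observer tags an agent for her signal. The norms that reach the thresholds

1. *leave auditing to agents in bad standing*, if signals are free;
2. *restore good standing only through an audit*, if signals are costly;
3. *set the audit rate with a coin*, if observers have one.

Section 2 reviews earlier work. Section 3 defines the model and the norms, Section 4 states and proves the bounds, and Section 5 discusses their meaning and limits. Two proofs are deferred to the appendix.

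## 2 Background

### 2.1 Norms are well understood when assessment is honest...

Kandori (1992) and Okuno-Fujiwara and Postlewaite (1995) showed that honestly updated labels sustain cooperation under random matching. Our "grim" conduct rule below is a label rule of their kind. Ohtsuki and Iwasa (2006) characterized the leading eight norms. More recently, Glynatsi, Hilbe and Murase (2025) gave exact stability conditions under noise, and Peña, Garcia and Handfield (2026) classified norms that use both players' reputations and actions. In these studies the assessor follows the assessment rule by assumption.

### 2.2 ...but reporters need a reason to report

Zhu et al. (2026) obtain a cooperative equilibrium with free public gossip, in which honesty is a weak best reply. Weak incentives do not survive a reporting cost, and Suzuki and Kimura (2013) showed that such costs can undo indirect reciprocity. Sasaki, Okada and Nakai (2016) and Kessinger and Plotkin (2024) respond with an assessment system that penalizes those who do not pay for it. Gazzale (2009) lets buyers earn a reputation for sharing information with other buyers. Levine and Modica (2016) study chains of costly peer audits backed by direct punishment.

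The closest work remains Odouard and Price (2022), where the only sanction is withheld cooperation and a single bit carries both kinds of reputation. The model and the idea of meta-signaling are theirs. We also borrow three familiar ideas: severe penalties can replace frequent inspection (Becker, 1968), audits can be random (Mookherjee and Png, 1989), and public randomization can tune a punishment (Ellison, 1994). What we add is the optimal norms for this model, the matching lower bounds, and the invasion barrier.

## 3 The model

### 3.1 A round

Fix $p,k\in(0,1)$, $\beta>\gamma>0$, and a signaling cost $c\ge0$. The error rates are $\epsilon,\delta\in(0,\frac12)$ and $\sigma\in[0,1)$, and we write $\eta=\epsilon+\delta+\sigma$. Each agent holds a tag, 0 or 1. Rounds $n=0,1,2,\dots$ proceed as follows.

1. Independently of her past, an agent is an *actor* with probability $q$, and an *observer* of level $j\ge1$ with probability $qp^j$. Level 1 watches an actor, and level $j+1$ watches level $j$. Each agent has an observer with probability $p$, independently of what she sees and does. She does not know whether she has one.
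2. Actors are paired. They see both tags and simultaneously choose to cooperate or defect. Each choice is reversed with probability $\epsilon$. Cooperation costs $\gamma$ and gives the partner $\beta$.
3. Actors see both realized actions and simultaneously signal about each other.
4. In order of level, each observer signals about her observee. She sees her own tag, everything her observee saw in this round, and the observee's realized signal. At level 1 she also sees the partner's signal.
5. An agent's new tag is her observer's signal, if there is one. Failing that it is her partner's signal, and failing that it is her old tag.

A signaler chooses 0, 1 or silence. Silence is free. A bit costs $c$, is flipped with probability $\delta$, and is lost (becoming silence) with probability $\sigma$. All errors are independent.

What an agent has seen in the current round is her *view*. Tags in views are those held at the start of the round. Step 4 is our formal reading of the original assumption that observers see the chain of events below them. The population is infinite, meaning that the agents one meets are fresh, independent draws from it. Payoffs in round $n$ have weight $k^n$.

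Model 2 of Odouard and Price is the case $c=\sigma=0$. We allow $\sigma>0$ because it makes silence occur, so that the response to silence is an expressed trait.

In the variant *with coins*, each observer's view also contains an independent toss that lands heads with probability $a$. The observers above her see the toss, but her observee does not.

### 3.2 Definitions

A *strategy* may randomize and may depend on the round number and the agent's whole history. A *state* consists of a resident strategy and an initial share of 0-tags.

**Effective communication.** A state is *forthcoming* if residents never choose silence. It is *effectively communicative* if, in addition, they all use the same signaling rule and that rule uses both bits.

**Cooperation.** Let $d_n$ be the probability that an actor defects in round $n$. The *defection rate* is $d=\limsup_N N^{-1}\sum_{n<N}d_n$. A sequence of states, with $p,k,\beta,\gamma,c$ fixed and $\eta\to0$, is *cooperative* if $d\to0$.

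**Stability.** A state is an *equilibrium* if no lone mutant earns more than a resident. It is *stable* if every lone mutant whose play has a different distribution earns strictly less. This is the criterion of Odouard and Price.

We also use a stronger notion. A state has *invasion barrier* $\mu_0>0$ if mutants making up any share $\mu<\mu_0$ earn strictly less on average than the residents among them, unless they almost surely never depart from the resident strategy. Initial tags are independent of type. A mixture of mutants counts as one randomized strategy.

One fact is used throughout. Others learn about an agent's past only through her tag, so she faces a Markov decision problem in which the value of a choice depends only on the round and her view. In an equilibrium, residents almost surely choose optimally.

### 3.3 Strategies

#### 3.3.1 Conduct

A conduct rule prescribes an action and says which tag an actor *earns*.

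- *Stern.* Cooperate iff the partner's tag is 1. An actor earns 1 iff her realized action is the prescribed one.
- *Grim.* Cooperate iff both tags are 1. An actor earns 1 iff her tag is 1 and her realized action is the prescribed one.

Under either rule, an observer earns the tag she already holds.

#### 3.3.2 Signals

An actor signals the tag her partner earned. An observer does one of two things.

- She *confirms* by signaling the tag her observee earned.
- She *audits* by signaling 1 iff her observee's realized signal was the prescribed one. Silence fails an audit.

Views are nested, so this defines the prescribed signal by induction on the level.

| Norm | Conduct | Who audits | Chance $\alpha$ of being audited |
|---|---|---|---|
| Stern discriminator (Odouard and Price) | stern | every observer | $p$ |
| Light auditor | stern | observers tagged 0 | $px$ |
| Pardoner | grim | every observer | $p$ |
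| Coin-tossing pardoner | grim | observers who toss heads | $pa$ |

**Table 1: Four norms.** Here $x$ is the share of 0-tags, and $a>0$.

## 4 Analysis

### 4.1 The bounds

Define

$$\beta_0=\frac{(1-kp)\gamma+c}{kq},\qquad \beta_1=\gamma+\frac{(1-kq)c}{kpq},\qquad \beta_2=\frac{(1-kpq)\gamma}{kq^2}.$$

As errors vanish, (1) becomes $\beta>\beta_2$.

**Theorem 1.** *In the model without coins, let*

$$\beta^*=\begin{cases}\beta_0&\text{if }c=0,\\ \max(\beta_1,\beta_2)&\text{if }c>0.\end{cases}$$

*(a) If $\beta>\beta^*$, then for all sufficiently small $\eta$ there is a stable, effectively communicative state with defection rate $O(\eta)$. Its norm is the light auditor if $c=0$ and the pardoner if $c>0$. For $c>0$ it has an invasion barrier independent of the error rates.*

*(b) If $\beta<\beta^*$, no sequence of stable, forthcoming states is cooperative.*

*(c) For $c=\sigma=0$ and any $\epsilon,\delta\in(0,\frac12)$, the light auditor is stable whenever (1) holds, and also on an interval of smaller values of $\beta$.*

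To see what is lost by relying on one bit of gossip, define a *reputation system* as follows. Roles, matching, payoffs and errors are as before. Each agent has a record, from any countable set, which she knows and through which alone others learn about her past. Records are updated from the events of the round by any rule, which may use the true actions. The one restriction is that an unobserved agent's signal, or silence, does not affect her own new record. The tag model is an example, with or without coins.

Call a state *steady* if its tag share is constant and its strategy, possibly randomized, depends only on the current view.

**Theorem 2.** *Let $\beta^\circ=\max(\beta_0,\beta_1)$.*

*(a) If $\beta>\beta^\circ$, there is a coin bias $a$ such that, for all sufficiently small $\eta$, the coin-tossing pardoner is stable and effectively communicative. It has defection rate $O(\eta)$ and an invasion barrier independent of the error rates.*

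*(b) If $\beta<\beta^\circ$, no reputation system has a cooperative sequence of forthcoming equilibria. For $c=0$, "forthcoming" may be dropped.*

*(c) If $\beta<\beta^\circ$, then in the tag model, with or without coins and at any error rates, nobody ever chooses to cooperate in a steady, forthcoming equilibrium.*

Subtraction gives

$$\beta_0-\beta_2=\frac{qc-p\gamma}{kq^2},\qquad \beta_1-\beta_0=\frac{(1-k)(qc-p\gamma)}{kpq}.$$

Hence $\beta^*=\beta^\circ$ when $c=0$ or $c\ge p\gamma/q$. In those cases neither coins nor richer records lower the threshold.

The proofs use two quantities,

$$W=\frac{k[q(\beta-\gamma)-c]}{1-k},\qquad D=\frac{kq(\beta-\gamma)}{1-kq}.$$

Rearranging gives the following equivalences, which also hold with strict inequalities:

$$\beta\ge\beta_0\iff W\ge\gamma+c,\qquad \beta\ge\beta_1\iff pW\ge c\iff pD\ge c,\qquad \beta\ge\beta_2\iff qD\ge\gamma. \tag{2}$$

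### 4.2 Cooperation and communication: pass

Put $\theta=1-2\delta$, $\epsilon'=\epsilon+\delta-2\epsilon\delta$ and $\delta'=2\delta(1-\delta)$. Suppose that $\sigma=0$ and that everyone follows one norm from Table 1. Let $b_t$ be the probability that an agent tagged $t$ is next tagged 0. There are four cases.

| Case | Probability | Chance of 0 from tag 1 | Chance of 0 from tag 0 |
|---|---|---|---|
| audited | $\alpha$ | $\delta'$ | $\delta'$ |
| unaudited actor | $q(1-\alpha)$ | $\epsilon'$ | $\epsilon'$ (stern), $1-\delta$ (grim) |
| confirmed observer | $p(p-\alpha)$ | $\delta$ | $1-\delta$ |
| unobserved observer | $pq$ | $0$ | $1$ |

**Table 2: Tag transitions.**

Thus $0<b_1\le2\eta$ and $b_0<1$. The persistence of a tag, $\lambda=b_0-b_1$, is

$$\lambda=\begin{cases}pq+p(p-\alpha)\theta\ \le\ p&\text{(stern)},\\ pq+p(p-\alpha)\theta+q(1-\alpha)(1-\delta-\epsilon')\ \le\ 1-\alpha&\text{(grim)}.\end{cases} \tag{3}$$

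The share of 0-tags evolves by the map $F(x)=b_1+\lambda x$.

**Lemma 1.** *For each norm, $F$ has a Lipschitz constant $\rho<1$ independent of the errors. Its fixed point satisfies $0<x<1$ and $x=O(\eta)$.*

*Proof.* If $\alpha$ is constant, $F$ is affine with slope $\lambda$, and (3) applies. For the light auditor, substituting $\alpha=px$ gives

$$F'(x)=pq(1+\delta'-\epsilon')+p^2\theta(1+\delta-2x).$$

So $|F'|\le\frac32pq+p^2=1-\frac12q(2-p)<1$. The fixed point is interior because $F(0)>0$ and $F(1)<1$. Finally, $x=b_1/(1-\lambda)=O(\eta)$ by (3). ∎

From now on, $x$ denotes this fixed point, and each norm starts from it. The defection rate is then at most $\epsilon+2x=O(\eta)$. Lost signals change the tag share by only $O(\sigma)$, by (8) in the appendix, so the rate remains $O(\eta)$ when $\sigma>0$. Each norm always signals and uses both bits, so communication is effective.

### 4.3 Stability: pass

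#### 4.3.1 The cost of one departure

Keep $\sigma=0$. Holding tag 1 instead of tag 0 raises a resident's expected payoff in the current round by

$$f=\begin{cases}q(1-2\epsilon)\beta&\text{(stern)},\\ q(1-2\epsilon)(1-x)(\beta-\gamma)&\text{(grim)}.\end{cases}$$

The difference $\Delta$ in total value solves $\Delta=f+k\lambda\Delta$. Starting the next round with tag 1 is therefore worth

$$K=k\Delta=\frac{kf}{1-k\lambda}.$$

The *loss* from a departure is the payoff forgone by making it once and following the norm afterwards.

**Lemma 2.** *When $\sigma=0$, every departure has loss at least*

$$m=\min\Big\{(1-2\epsilon)\gamma,\ \ (1-2\epsilon)\big[(1-\alpha)\theta K-\gamma\big],\ \ \alpha\theta^2K,\ \ \alpha(1-\delta)\theta K-c\Big\}. \tag{4}$$

*Proof.* **Actions.** Changing the chosen action shifts the distribution of the realized action by $1-2\epsilon$. If the actor is audited, her action does not affect her new tag. Otherwise she receives her earned tag, flipped with probability $\delta$.

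Under stern conduct, and under grim conduct with tag 1, the loss is therefore $(1-2\epsilon)[(1-\alpha)\theta K\mp\gamma]$, with the minus sign for a wrongful defection. Under grim conduct with tag 0, she earns 0 either way, so cooperating loses $(1-2\epsilon)\gamma$.

**Signals.** A signal affects its sender's tag only in an audit. The realized signal is the prescribed one with probability $1-\delta$ if she conforms, $\delta$ if she lies, and $0$ if she is silent. Passing the audit raises her chance of tag 1 by $\theta$, and silence saves $c$. This gives the last two entries. ∎

For the stern discriminator, $\alpha=p$ and $\lambda=pq$. Since $(1-2\epsilon)\theta=1-2\epsilon'$, the second entry of (4) is positive exactly when (1) holds.

#### 4.3.2 Many departures by many invaders

**Lemma 3.** *There is a constant $C$, depending only on $\beta,\gamma,c,k,\rho$, with the following property. Let a share $\mu\ge0$ of the population follow any mutant strategy, and let $L$ be a mutant's expected discounted number of departures from the norm. Then for any $\sigma$,*

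$$U_{\rm resident}-U_{\rm mutant}\ \ge\ \big(m-C(\mu+\sigma)\big)L,$$

*where $U$ is expected discounted payoff and $m$ is given by (4).*

The proof is in Appendix A.1. In particular, if $m>0$ and $\sigma<m/(2C)$, the norm is stable and has invasion barrier $m/(2C)$.

#### 4.3.3 The three new norms

**The light auditor.** Let $c=\sigma=0$. Since $x>0$, both signal entries of (4) are positive. So $m>0$ exactly when

$$\frac{(1-px)\,kq(1-2\epsilon')\beta}{1-kpq-kp^2(1-x)\theta}>\gamma. \tag{5}$$

The share $x$ does not depend on $\beta$. Because $x<1$, the left side of (5) has a larger numerator and a smaller positive denominator than that of (1). This proves Theorem 1(c).

As $\eta\to0$, the left side tends to $kq\beta/(1-kp)$, which exceeds $\gamma$ iff $\beta>\beta_0$. This proves Theorem 1(a) for $c=\sigma=0$. The last paragraph of Appendix A.1 covers $\sigma>0$.

**The pardoner.** Under grim conduct with $\alpha$ fixed, letting $\eta\to0$ gives

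$$K\to D(\alpha):=\frac{kq(\beta-\gamma)}{1-k+k\alpha}.$$

So $m$ has a positive limit whenever

$$(1-\alpha)D(\alpha)>\gamma\quad\text{and}\quad\alpha D(\alpha)>c. \tag{6}$$

Lemma 3 then gives one invasion barrier valid for all small $\eta$. Now take $\alpha=p$. Since $D(p)=D$, (2) shows that (6) is the condition $\beta>\max(\beta_1,\beta_2)$. This completes Theorem 1(a).

**The coin-tossing pardoner.** Let $\beta>\beta^\circ$, so that $W>\gamma+c$ and $pW>c$. Put $\alpha_0=c/W<p$. The identity $(1-k)W+kc=kq(\beta-\gamma)$ gives $D(\alpha_0)=W$. Hence

$$\alpha_0D(\alpha_0)=c,\qquad(1-\alpha_0)D(\alpha_0)=W-c>\gamma.$$

The function $\alpha D(\alpha)$ is strictly increasing, so (6) holds for some $\alpha\in(\alpha_0,p)$. Taking $a=\alpha/p$ proves Theorem 2(a). ∎

### 4.4 Smaller benefits: fail

We now consider arbitrary strategies. Let $V_n(r)$ be the best payoff, counted from round $n$, that an agent with record or tag $r$ can obtain. By always defecting and staying silent she secures

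$$V_n(r)\ge-\frac{\epsilon\gamma}{1-k}=-o(1).$$

Let $V^*=W/k$, the value of a life of full cooperation and constant signaling.

**Lemma 4.** *Take a cooperative sequence of forthcoming states, indexed by $i$. There are rounds $n_i\ge1$ such that the following hold for each fixed $j\ge0$.*

1. *$d_{n_i+j}\to0$.*
2. *Condition on any event in a resident's life before round $n_i+j$ whose probability is bounded away from zero. Her expected payoff from that round on tends to $V^*$.*

*If $c=0$, the states need not be forthcoming.*

*Proof.* Let $d^{(i)}$ be the defection rate of state $i$. Choose integers $T_i\to\infty$ with $T_i(d^{(i)}+1/i)\to0$. By averaging, some $T_i$ consecutive rounds, starting at a round $n_i\ge1$, have $\sum d_n\le T_i(d^{(i)}+1/i)$. This gives the first claim.

For the second, roles are independent of the past and the resident pays $c$ in each round. Given the event, the chance that she or her partner defects in any fixed later round tends to zero. Dominated convergence finishes the proof. ∎

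#### 4.4.1 No reputation system goes below $\beta^\circ$

*Proof of Theorem 2(b).* Suppose such a sequence exists. Following the standard method of Abreu (1988), we compare two deviations in round $n_i$ with the worst available punishment.

First, an actor can defect and stay silent from this round on. She obtains at least $\beta-o(1)$, whereas a conforming actor obtains $\beta-\gamma-c+W+o(1)$. Hence $W\ge\gamma+c$.

Second, let $c>0$. An agent can stay silent in this round and play optimally afterwards, saving $c$. If she is unobserved, her record and hence her continuation value are unaffected. If she is observed, her continuation value is at least $-o(1)$, in place of $V^*+o(1)$. Hence $c\le pW$. For $c=0$, this inequality follows from the first.

By (2), $\beta\ge\beta^\circ$. ∎

For $c=0$ we have $\beta^\circ=\beta_0$, so this also proves Theorem 1(b) in that case. Theorem 2(c) is proved in Appendix A.2.

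#### 4.4.2 Without coins, costly signals force a pardon

For $c>0$ we must rule out the use of private memories as a substitute for coins. The next lemma does so. A similar irrelevance argument appears in Bhaskar, Mailath and Morris (2013).

**Lemma 5.** *In a stable state, at each view $v$ that has positive probability in round $n$, residents almost surely make one choice $s_n(v)$.*

*Proof.* Suppose two choices occur with positive probability. Both are optimal, since their values depend only on $n$ and $v$. Consider a mutant that behaves like a resident until it reaches $(n,v)$, always makes the first choice there, and continues optimally. It earns the resident payoff with a different distribution of play, contradicting stability. ∎

*Proof of Theorem 1(b) for $c>0$.* Take a cooperative sequence of stable, forthcoming states. In each round, call the tag of higher value *good* and the other *bad*. Let $\Delta_n$ be the difference in their values. A signal affects its sender only when she is observed, and residents pay for signals, so

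$$pk\Delta_n\ge c\qquad(n\ge1). \tag{7}$$

Write "round $j$" for round $n_i+j$. By a diagonal argument, pass to a subsequence along which, for each $j\ge0$, the tag shares and values converge and the identity of the good tag is eventually constant.

**Step 1: almost everyone holds the same tag.** If both tags had positive limiting shares in round $j$, both values would tend to $V^*$ by Lemma 4. This contradicts (7).

**Step 2: an observed agent who signals as residents do receives the good tag.** Fix a signaling view $v$ of positive probability in round $j$. Suppose its holder chooses $s_j(v)$ and is observed. Her observer's view consists of $v$ and at most three further items:

- her realized signal;
- her partner's realized signal, if she is an actor;
- the observer's own tag.

By Lemma 5, the partner's chosen signal is determined by $v$, since his view is its mirror image. By Step 1, the observer almost always holds the majority tag. So with probability $1-o(1)$, uniformly in $v$, the observer has one particular view. By Lemma 5 and forthcomingness, she chooses one particular bit $g(v)$ there. The agent's new tag is thus $g(v)$ with probability $1-o(1)$.

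If $g(v)$ were the bad tag of round $j+1$, silence would save $c$ and lose only $o(1)$. So for large $i$, $g(v)$ is good at every such $v$.

In particular, a share of at least $p-o(1)$ holds the good tag in round $j+1$. By Lemma 4, $V_j(\text{good})\to V^*$ for every $j\ge1$.

**Step 3: this limits the value of a good tag.** Residents hold both tags with positive probability, because $\delta>0$. They also take both actions at every pair of tags, because $\epsilon>0$. Step 2 therefore applies to a bad-tagged agent who chooses to defect if she is an actor, and then signals as residents do. In the limit, for $j\ge1$,

$$V_j(\text{bad})\ge-c+k\big(V^*-q\Delta_{j+1}\big).$$

Subtracting this from $V^*=q(\beta-\gamma)-c+kV^*$ gives

$$\Delta_j\le q(\beta-\gamma)+kq\Delta_{j+1}.$$

The $\Delta_j$ are bounded, so iteration yields $k\Delta_1\le D$. With (7), this gives $pD\ge c$.

**Step 4: it also limits the penalty for defection.** In round 0, residents choose to cooperate at some view. An actor there could defect and then signal as residents do, saving $(1-2\epsilon)\gamma$. If observed, she receives the good tag with probability $1-o(1)$ either way. If unobserved, she loses at most $k\Delta_1$. In the limit, $\gamma\le qk\Delta_1\le qD$.

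By (2), $\beta\ge\max(\beta_1,\beta_2)$. ∎

## 5 Discussion

### 5.1 Audits and pardons

A single bit cannot record conduct and honesty separately. Each audit overwrites what was known about conduct, and so acts as a pardon.

When signals are free, any positive chance of an audit enforces honesty, and it is best to audit rarely. The light auditor takes that small chance from the errors already present in the population. Its incentive to be honest is strict, but it vanishes with the errors.

When signals have a fixed positive cost, the chance of an audit cannot vanish. Step 2 above shows that without coins nearly every observation must then be a pardon. This explains why $\beta^*$ jumps at $c=0$. It also shows that the limiting form of (1), which is not optimal for free signals, is exactly optimal for $0<c\le p\gamma/q$.

### 5.2 The size of the gain

The losses in Lemma 2 show that, as errors vanish, the stern discriminator's threshold is

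$$\frac{1-kpq}{kq}\max\Big(\frac{\gamma}{q},\frac{c}{p}\Big).$$

For $c>0$ this grows like $c/p$ as observers become rare, however patient the agents are, because a failed audit costs at most one benefit. Under the pardoner, a failed audit costs about $1/p$ rounds of exclusion. For $c\ge p\gamma/q$ and $k\to1$, its threshold tends to $\gamma+c/q$. That is the point at which cooperation just pays for the signals. The ratio of the two thresholds is therefore unbounded.

| $p$ | $k$ | $c$ | Stern discriminator | Best norm, $\beta^*$ | With coins, $\beta^\circ$ |
|---|---|---|---|---|---|
| 0.5 | 0.9 | 0 | 3.44 | 1.22 | 1.22 |
| 0.5 | 0.9 | 0.1 | 3.44 | 3.44 | 1.44 |
| 0.01 | 0.999 | 0.1 | 10.01 | 1.11 | 1.11 |

**Table 3: Threshold benefits** for $\gamma=1$ and vanishing errors.

### 5.3 Conclusions

For rare errors and forthcoming communication, Theorem 1 decides whether a stable cooperative norm exists at every benefit except $\beta=\beta^*$ itself. Several questions remain.

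1. *Fixed errors.* Condition (5) improves on (1) at all error rates, but we have shown optimality only in the limit.
2. *Selective reporting.* We kept the requirement that everyone signal. When $c>0$, a population that reports only occasionally might manage with less.
3. *Other information.* The bound $\beta_2$ depends on observers having no coin, as Theorem 2(a) shows. All three new norms assume accurate, nested views, and private misperception is not covered.
4. *Origins.* An invasion barrier protects an established norm. It does not explain how the norm first spreads.

## Appendix A: Proofs

### A.1 Lemma 3

Put $\nu=\mu+\sigma$. The letter $C$ denotes constants that depend only on $\beta,\gamma,c,k,\rho$ and may change from line to line.

**The environment barely moves.** Let $x_n$ be the share of 0-tags in the whole population, so that $x_0=x$. Table 2 describes a resident's transition unless her partner or observer is a mutant, or the signal of one of these three agents is lost. Given her tag, these exceptions have probability at most $2\mu+3\sigma$. Mutants lower in her chain may change which bit she should send, but not her chance of sending it correctly. Allowing for the mutants' own tags, we get $|x_{n+1}-F(x_n)|\le4\nu$. Lemma 1 then gives

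$$|x_n-x|\le\frac{4\nu}{1-\rho}\qquad\text{for all }n. \tag{8}$$

Consequently, given her tag, a resident's current payoff and transition probabilities are within $C\nu$ of their values in Sections 4.2 and 4.3. Let $e$ be the supremum, over rounds and tags, of the change in her continuation value. The one-round recursion gives $e\le C\nu+ke$, so $e\le C\nu$. In particular, the worth $K_n$ of starting round $n+1$ with tag 1 satisfies $|K_n-K|\le C\nu$.

**Losses barely move.** Define losses as in Section 4.3.1, but in the mixed population. They depend only on the round, the view and the choice.

A signal affects its sender's tag only through her observer, who is drawn independently of her view. So each signal loss is within $C\nu$ of its value in Lemma 2.

An action also affects her tag through her partner. Let $\pi_n(t)$ be the probability that a partner tagged $t$ is a mutant. Against such a partner, each action loss is within $C\nu+C\pi_n(t)$ of its value in Lemma 2.

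**Losses add up.** Follow a mutant, and track her accumulated payoff plus the discounted value of obeying the norm from then on. In expectation, this quantity changes only at departures, where it falls by the discounted loss. Payoffs are bounded, so telescoping gives

$$U_{\rm resident}-U_{\rm mutant}=\mathbb E\sum_{\text{departures}}k^n\cdot\text{loss}. \tag{9}$$

This is the performance-difference identity (Kakade and Langford, 2002).

**A rare tag is a poor secret handshake.** The probability $\pi_n(t)$ need not be small, since mutants might recognize one another by a rare tag (compare Robson, 1990). We show that they must pay for this with earlier departures.

Let $y_n(t)$ and $z_n(t)$ be the probabilities that a mutant and a resident, respectively, hold tag $t$. Let $P_n$ be the probability that a mutant has departed before round $n$. Couple a mutant and a resident by giving them the same initial tag, encounters and errors. They agree until the first departure. Hence

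$$y_n(t)-z_n(t)\le P_n.$$

A union bound over earlier rounds also gives $\sum_nk^nP_n\le L/(1-k)$.

There are now two cases.

- If $y_n(t)\le2z_n(t)$, Bayes' rule gives $\pi_n(t)\le2\mu$. A departure against tag $t$ then loses at least $m-C\nu$.
- Otherwise $y_n(t)\le2\big(y_n(t)-z_n(t)\big)\le2P_n$. The probability that a partner has tag $t$, multiplied by $\pi_n(t)$, is then $\mu y_n(t)\le2\mu P_n$.

Substituting both cases into (9),

$$U_{\rm resident}-U_{\rm mutant}\ \ge\ (m-C\nu)L-C\mu\sum_nk^nP_n\ \ge\ (m-C\nu)L,$$

with a larger $C$ in the last expression. ∎

**The light auditor with lost signals.** Let $c=\mu=0$ and $\beta>\beta_0$. The two action entries of (4) have positive limits as $\eta\to0$, and so does $K$. By the estimates above, all action losses and all $K_n$ are positive for small $\eta$. The losses from lying and from silence are exactly

$$px_n(1-\sigma)^2\theta^2K_n\qquad\text{and}\qquad px_n(1-\sigma)^2(1-\delta)\theta K_n.$$

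Both are positive, since $x_0>0$ and signal errors keep $x_n>0$. Stability follows from (9), whatever the ratio of $\sigma$ to the other errors. ∎

### A.2 Theorem 2(c)

Take a steady, forthcoming equilibrium. Let the bad tag have value $V$ and the good tag $V+\Delta$, with $\Delta\ge0$. Let $h$ be the share of good tags. Since $\delta>0$, we have $0<h<1$. Let $B_g,B_b\in[\epsilon,1-\epsilon]$ be the probabilities that good and bad actors receive cooperation.

Every benefit received is paid for by someone, so the population's average payoff satisfies

$$(1-k)(V+h\Delta)=q(\beta-\gamma)\big[hB_g+(1-h)B_b\big]-c.$$

A bad agent can defect and stay silent for one round, so

$$(1-k)V\ge q(\beta B_b-\epsilon\gamma).$$

Subtracting,

$$(1-k)h\Delta\ \le\ qh(\beta-\gamma)(B_g-B_b)-q\gamma(B_b-\epsilon)-c\ \le\ h(1-2\epsilon)\big[q(\beta-\gamma)-c\big].$$

Thus $k\Delta\le(1-2\epsilon)W$.

Suppose some residents choose to cooperate. Defecting and staying silent in that round would save $(1-2\epsilon)\gamma+c$ and lose at most $k\Delta$. Hence $W\ge\gamma+c$. Silence alone would save $c$ and lose at most $pk\Delta$, so $pW\ge c$. By (2), $\beta\ge\beta^\circ$. ∎
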